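# Sharp Error Bounds for Circularly-Coupled Markov Chain Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine how quickly coupled chains must coalesce for a circularly-coupled simulation of length $N$ to be approximately correct. Neal proved that each wrapped-around state is within $2\epsilon+\delta$ of equilibrium. Here $\epsilon$ bounds the probability that two equilibrium chains are still apart after $N/2$ steps, and $\delta$ bounds the probability that the initial chain is still apart from an equilibrium chain after $N$ steps. I show that $N/2$ can be replaced by any time $N-g$ before the end of the run, giving the bound $\lceil N/g\rceil\epsilon+\delta$. Moreover, $\epsilon$ need not be controlled at all. It is enough to bound the probability, $\gamma$, that coalescence occurs *during* the last $g$ steps. For all values of the parameters, the worst-case error is then
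$$\min\{1,\ \delta+(N/g)\,\gamma\log(2+\delta/\gamma)\}$$
up to universal constant factors. The matching lower bounds come from finite ergodic chains. When coalescence times have exponential tails, these results double the guaranteed rate at which the error decays. For countable state spaces, I also bound the error in the joint distribution of the whole wrapped-around chain, in terms of mixing and the probability that the circle fails to close.

## 1 Introduction

The early states of a Markov chain Monte Carlo run reflect its starting point, and it is seldom known how many should be discarded. Several remedies rely on coupling, in which chains driven by the same random numbers coalesce. Coupling from the past (Propp and Wilson 1996) gives exact samples, but must account for every possible starting state. The diagnostic of Johnson (1996), and the unbiased estimators of Glynn and Rhee (2014) and Jacob, *et al* (2020), need only a few chains.

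Circular coupling (Neal 2002) also needs only a few chains. After $N$ steps, the simulation is restarted from its final state, with the same random numbers. Neal showed that every state of this second pass has nearly the equilibrium distribution, provided that two equilibrium chains usually coalesce within $N/2$ steps, and that the initial chain usually joins an equilibrium chain within $N$ steps. I know of no later improvement of this theorem.

The requirement of coalescence within half the run arises because Neal's proof cuts the circle into two independent halves. One might guess that this much time is really needed, or else that coalescence within $N$ steps is enough. I show that both guesses are wrong. Any fixed fraction of the run less than one will do. Indeed, given the condition on the initial chain, it is enough that the coalescence time be *exactly* $N$ with probability $o(1/(N\log N))$. A probability of $o(1/N)$ is not enough.

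The first bound below extends Neal's construction from two halves to many overlapping arcs. Related arrangements have been used for other purposes. Leigh, *et al* (2023) run chains with staggered starts around a cycle of random number blocks. Dolgopyat, *et al* (2026), who study periodically repeated random surface maps, use a long block to forget the past and a short block to supply independent randomness. The second bound needs a different argument, based on a maximal inequality that remains valid when random numbers are reused.

Section 2 states the two bounds and proves the first, and Section 3 proves the second. Section 4 constructs chains showing that they are sharp. Section 5 treats the joint distribution of the wrapped-around states. I finish in Section 6 with the implications and limits of these results.

## 2 Approximate correctness of circular coupling

### 2.1 The procedure

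Let $\pi$ be a distribution on a standard Borel space. Transitions are given by a measurable function $\phi$ and a random number distribution $U$, such that $\phi(x,u)\sim\pi$ whenever $x\sim\pi$ and $u\sim U$ are independent.

**Circularly-coupled simulation (Neal 2002):**

1) Draw $x_0$ from an initial distribution $p_0$, and $u_0,\ldots,u_{N-1}$ from $U$, all independently.
2) Compute $x_t=\phi(x_{t-1},u_{t-1})$ for $t=1,\ldots,N$.
3) Starting from $y_0=x_N$, compute $y_t=\phi(y_{t-1},u_{t-1})$ for $t=1,\ldots,N$.

The circle *closes* if $y_N=y_0$. Let $\Delta_t$ be the total variation distance between $\pi$ and the distribution of $y_t$, with no conditioning on closure. The convention is $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

The hypotheses concern ordinary coupled chains, which share an infinite sequence of independent random numbers. Let $\tau\ge0$ be the coalescence time of two such chains started independently from $\pi$. Let $\sigma$ be the coalescence time when one is instead started from $p_0$. Neal's theorem says that, for even $N$,
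$$\Pr(\tau>N/2)\le\epsilon\ \text{ and }\ \Pr(\sigma>N)\le\delta\quad\Longrightarrow\quad\Delta_t\le2\epsilon+\delta\ \text{ for } 0\le t\le N. \tag{1}$$

### 2.2 The error bounds

**Theorem 1.** *Let $1\le g\le N$ and $0\le t\le N$ be integers, and put $k=\lceil t/g\rceil$. Suppose that $\Pr(\sigma>N)\le\delta$.*

*(a) If $\Pr(\tau>N-g)\le\epsilon$, then*
$$\Delta_t\le\delta+k\epsilon .$$

*(b) If $\Pr(N-g<\tau\le N)\le\gamma$, where $\gamma>0$, then*
$$\Delta_t\le 20\,\delta+54\,k\gamma\log_2(2+\delta/\gamma).$$

*For $t=N$ and $g<N$, these bounds also apply to the probability that the circle fails to close.*

Part (a) with $g=N/2$ contains (1), and improves it to $\epsilon+\delta$ on the first half of the circle. A smaller $g$ can be much better. Suppose that $\Pr(\tau>n)\le Ae^{-n/T}$ for $n<N$, and that $\Pr(\sigma>N)\le Ae^{-N/T}$, where $T\le N$ is a positive integer. The bound from (1) is then of order $Ae^{-N/(2T)}$, whereas $g=T$ gives
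$$\Delta_t\le(1+e\lceil N/T\rceil)\,Ae^{-N/T}. \tag{2}$$
The run length needed to guarantee a small error is thus asymptotically halved.

Part (b) allows coalescence after time $N$ without multiplying its probability by $k$. To see this, note that $2+\delta/\gamma\le2k(1+\delta/(2k\gamma))$ for $k\ge1$, and that $\log_2(1+x)\le2x$ for $x\ge0$. Hence
$$k\gamma\log_2(2+\delta/\gamma)\le k\gamma\log_2(2k)+\delta. \tag{3}$$
With $g=1$, we obtain for every $t$ that
$$\Delta_t\le74\Pr(\sigma>N)+54\,N\log_2(2N)\Pr(\tau=N).$$

### 2.3 Proof of the first bound

When $t=0$, the coupling inequality gives $\Delta_0\le\delta$, so assume from now on that $t\ge1$.

Extend the random numbers periodically, so that $u_{n+N}=u_n$. Let $F_{r,s}$ be the map that applies the transitions with $u_r,\ldots,u_{s-1}$ in order. Then $y_t=F_{0,N+t}(x_0)$. When $s-r\le N$, no random number is repeated in $F_{r,s}$, so it performs $s-r$ ordinary Markov chain steps.

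Put $s_i=\min(ig,t)$ for $i=0,\ldots,k$. For $i\ge1$, call $u_{s_{i-1}},\ldots,u_{s_i-1}$ *block $i$*, and define
$$G_i=F_{s_{i-1},\,s_i},\qquad H_i=F_{s_i,\,s_{i-1}+N}.$$
So $G_i$ uses block $i$, and $H_i$ uses all the other random numbers, of which there are at least $N-g$. The full circuits $C_i=F_{s_i,\,s_i+N}$ satisfy
$$C_{i-1}=H_i\circ G_i,\qquad C_i=G_i\circ H_i. \tag{4}$$
Also, $y_0=C_0(x_0)$ and $y_{s_i}=G_i(y_{s_{i-1}})$.

Draw $v_0,\ldots,v_k$ from $\pi$, independently of each other and of everything else. Consider the events
$$C_0(x_0)=C_0(v_0),\qquad H_i(G_i(v_{i-1}))=H_i(v_i)\quad(i=1,\ldots,k).$$
The first fails with probability at most $\delta$. Each of the others fails with probability at most $\epsilon$, since $G_i(v_{i-1})$ and $v_i$ are independent draws from $\pi$, jointly independent of the random numbers in $H_i$.

When all these events occur, $y_{s_i}=C_i(v_i)$ for every $i$. This is immediate for $i=0$. If it holds for $i-1$, then (4) gives $y_{s_{i-1}}=H_i(v_i)$, and applying $G_i$ gives the claim for $i$. Since $C_k(v_k)\sim\pi$, part (a) follows from the coupling inequality.

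If $t=N$ and $g<N$, then $k\ge2$, and we may instead set $v_k=v_0$. Consecutive $v_i$ are still independent, so the bounds on the events are unchanged. As $C_k=C_0$, the events now imply $y_N=y_0$. ∎

## 3 Proof of the second bound

The preceding proof makes a new draw from $\pi$ for each block, and each draw has its own chance of coalescing slowly. To avoid this cost, I follow the image of the whole distribution $\pi$ under each circuit. This image usually has one heavy atom, and the aim is to show that the wrapped-around chain stays on it.

### 3.1 A maximal inequality for reused random numbers

I use Doob's inequalities (Williams 1991, Chapter 14) in the following form. If $T_1,\ldots,T_n$ are conditional expectations with respect to an increasing or a decreasing sequence of $\sigma$-fields, and $h\ge0$, then
$$\Pr(\max_iT_ih\ge a)\le E[h]/a,\qquad\|\max_iT_ih\|_2\le2\|h\|_2 .$$
The second inequality has the standard dual form
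$$\Big\|\sum_iT_if_i\Big\|_2\le2\,\Big\|\sum_if_i\Big\|_2\qquad\text{for } f_i\ge0, \tag{5}$$
which follows from $E[h\sum_iT_if_i]\le E[(\sum_if_i)\max_iT_ih]$.

Let $\xi=(\xi_0,\xi_1,\ldots,\xi_L)$ have independent components, where $L\le2^d$. Write $E_{(i,j]}$ for the operation of averaging over $\xi_{i+1},\ldots,\xi_j$ with the other components fixed; $E_{(i,i]}$ is the identity. Let $\xi'$ be an independent copy of $\xi$, and put
$$\xi^{(i)}=(\xi_0,\xi'_1,\ldots,\xi'_i,\xi_{i+1},\ldots,\xi_L).$$

**Lemma 1.** *For any measurable sets $B_1,\ldots,B_L$,*
$$\Pr(\xi\in B_i\text{ for some }i)\le(1+4d)\,\Pr(\xi^{(i)}\in B_i\text{ for some }i).$$

The proof combines the second moment method with the dyadic splitting familiar from the Rademacher–Menshov inequality.

*Proof.* We may assume the $B_i$ are disjoint, since removing overlaps preserves the left side and cannot increase the right. Let $f_i$ be the indicator of $B_i$, and let $Z=\sum_if_i(\xi^{(i)})$. The left side equals $E[Z]$.

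For $i<j$, the vectors $\xi^{(i)}$ and $\xi^{(j)}$ have independent components in positions $i+1,\ldots,j$, and agree elsewhere. So for $i\le c<j$,
$$E[f_i(\xi^{(i)})f_j(\xi^{(j)})]=E[f_i\,E_{(i,j]}f_j]=E[(E_{(i,c]}f_i)(E_{(c,j]}f_j)].$$

Bisect $\{1,\ldots,2^d\}$ repeatedly, ignoring indices above $L$. Each pair $i<j$ is separated by exactly one bisection. Suppose an interval $I$ is split into $I^-$ and $I^+$, and let $c$ be the last index of $I^-$. The operators $E_{(i,c]}$, for $i\in I^-$, correspond to nested $\sigma$-fields, as do the $E_{(c,j]}$, for $j\in I^+$. By the Cauchy–Schwarz inequality, (5), and disjointness,
$$\sum_{i\in I^-,\,j\in I^+}E[f_i(\xi^{(i)})f_j(\xi^{(j)})]\ \le\ 4\,\Big\|\sum_{i\in I^-}f_i\Big\|_2\Big\|\sum_{j\in I^+}f_j\Big\|_2\ \le\ 2\sum_{i\in I}E[f_i].$$
Each of the $d$ levels of bisection therefore contributes at most $2E[Z]$ to the sum over $i<j$. Hence $E[Z^2]\le(1+4d)E[Z]$. The lemma follows from $E[Z]^2\le E[Z^2]\Pr(Z>0)$. ∎

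**Lemma 2.** *Let $\alpha_1,\ldots,\alpha_L$ be bounded non-negative functions of $\xi$, and let $S_i=\sum_{j\le i}E_{(j,i]}\alpha_j$. Then for $a>0$,*
$$\Pr(\max_iS_i\ge a)\le\frac{1+4d}{a}\sum_jE[\alpha_j].$$

*Proof.* Let $W=\sum_j\alpha_j(\xi^{(j)})$, and let $\mathcal G_i$ be the $\sigma$-field generated by $\xi'$, $\xi_0$, and $\xi_{i+1},\ldots,\xi_L$. These $\sigma$-fields decrease with $i$, and
$$S_i(\xi^{(i)})=\sum_{j\le i}E[\alpha_j(\xi^{(j)})\mid\mathcal G_i]\le E[W\mid\mathcal G_i].$$
Doob's inequality gives $\Pr(\max_iS_i(\xi^{(i)})\ge a)\le E[W]/a$. Now apply Lemma 1 with $B_i=\{S_i\ge a\}$. ∎

### 3.2 Images of the equilibrium distribution

For finite signed measures, write
$$\langle\mu,\nu\rangle=\sum_x\mu\{x\}\nu\{x\},\qquad|\mu|^2=\langle\mu,\mu\rangle .$$
This pairing is the mass that $\mu\times\nu$ gives to the diagonal, so Fubini's theorem applies to it.

For a distribution $\mu$, let $D(\mu)=1-|\mu|^2$, the probability that two independent draws from $\mu$ differ. If $w$ is the largest mass of an atom of $\mu$, then
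$$1-w\le D(\mu),\qquad 2w(1-w)\le D(\mu). \tag{6}$$
Consequently, if $D(\mu)<3/8$, then $w>3/4$. I call an atom of mass greater than $3/4$ *heavy*.

In the notation of Section 2.3, let $\mu_i$ be the image of $\pi$ under $C_i$, and let $\nu_i$ be its image under $H_i$. These are random distributions, determined by $u_0,\ldots,u_{N-1}$. Let $E_i$ denote averaging over block $i$. From (4) and the invariance of $\pi$,
$$E_i\mu_{i-1}=\nu_i,\qquad\mu_i\text{ is the image of }\nu_i\text{ under }G_i. \tag{7}$$
The second fact implies $D(\mu_i)\le D(\nu_i)$. Since $\nu_i$ does not depend on block $i$, the first implies
$$\alpha_i:=E_i|\mu_{i-1}-\nu_i|^2=D(\nu_i)-E_iD(\mu_{i-1}). \tag{8}$$

Put $\rho=\Pr(\tau>N)$. Then $E[D(\mu_i)]=\rho$ and $E[D(\nu_i)]\le\Pr(\tau>N-g)\le\rho+\gamma$. Therefore
$$\alpha_i\ge0,\qquad E[\alpha_i]\le\gamma. \tag{9}$$
We also have $\rho\le2\delta$. This follows by comparing both equilibrium chains with one chain started from $p_0$, as in Neal (2002, Section 2.3).

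### 3.3 Following the heavy atom

Let $d=\lceil\log_2(2+\delta/\gamma)\rceil$ and $L=2^d$, so that $\rho/L\le2\gamma$. I bound the failure probabilities of three events.

**Event A:** $D(\mu_0)<3/8$, and $D(\nu_i)<3/8$ for $i=1,\ldots,k$.

Divide the blocks into $\lceil k/L\rceil$ groups of at most $L$ consecutive blocks. Consider a group beginning with block $h+1$. Treat its blocks as $\xi_1,\xi_2,\ldots$, and all remaining random numbers as $\xi_0$. These are independent, because $t\le N$. Keeping the original block numbers, write $E_{(j,i]}=E_{j+1}\cdots E_i$. Iterating (8), and using $D(\mu_i)\le D(\nu_i)$, we find that for $i$ in this group
$$D(\nu_i)\le E_{(h,i]}D(\mu_h)+\sum_{j=h+1}^iE_{(j,i]}\alpha_j .$$
By Doob's inequality, the first term stays below $1/8$ throughout the group, and also at $i=h$, except with probability $8\rho$. By Lemma 2 and (9), the sum stays below $1/4$, except with probability $4(1+4d)\gamma$ times the size of the group. Adding over the groups,
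$$\Pr(\text{A fails})\le8\rho\,(1+k/L)+4(1+4d)k\gamma\le8\rho+(20+16d)k\gamma .$$

**Event B:** $|\mu_{i-1}-\nu_i|^2<1/2$ for $i=1,\ldots,k$.

By (8), (9), and Markov's inequality, B fails with probability at most $2k\gamma$.

**Event C:** $\mu_0\{y_0\}\ge1/4$.

Since $E[1-\mu_0\{y_0\}]=\Pr(\sigma>N)$, C fails with probability at most $4\delta/3$.

Suppose all three events occur. By A, every $\mu_i$ and $\nu_i$ has a heavy atom. By C, the heavy atom of $\mu_0$ is $y_0$. Suppose inductively that the heavy atom of $\mu_{i-1}$ is $y_{s_{i-1}}$. Then it is also the heavy atom of $\nu_i$, since otherwise the two distributions would differ by more than $1/2$ at each of two points, contrary to B. By (7), the point $y_{s_i}=G_i(y_{s_{i-1}})$ is then the heavy atom of $\mu_i$.

Thus $y_t$ is the heavy atom of $\mu_k$, and (6) gives $1-\mu_k\{y_t\}\le D(\mu_k)$.

Finally, let $v\sim\pi$ be independent of everything else. Then $C_k(v)\sim\pi$, so
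$$\Delta_t\le\Pr(C_k(v)\ne y_t)=E[1-\mu_k\{y_t\}]\le\rho+\Pr(\text{A, B, or C fails}).$$
The right side is at most $4\delta/3+9\rho+(22+16d)k\gamma$. With $\ell=\log_2(2+\delta/\gamma)\ge1$, we have $22+16d\le38+16\ell\le54\ell$. Since $\rho\le2\delta$, part (b) follows.

When $t=N$, we have $\mu_k=\mu_0$. On the three events, $y_0$ and $y_N$ are both the heavy atom of this distribution, so the circle closes. ∎

## 4 Examples showing that the bounds are sharp

**Theorem 2.** *Let $0<\delta<1$. The following hold with finite, irreducible, aperiodic chains satisfying $\Pr(\sigma>N)\le\delta$.*

*(a) Let $1\le g\le N/2$, $1\le t\le N$, and $0<\epsilon<1$. The supremum of $\Delta_t$ over such chains with $\Pr(\tau>N-g)\le\epsilon$ is at least $1-(1-\delta)(1-\epsilon)^{t/g}$.*

*(b) Let $1\le g\le t\le N$, $k=\lceil t/g\rceil$, and $0<\gamma\le1$. There is such a chain with $\Pr(N-g<\tau\le N)\le\gamma$ and*
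$$\Delta_t\ge\tfrac1{130}\min\{1,\ \delta+k\gamma\log_2(2+\delta/\gamma)\}.$$

*(c) Let $\epsilon_0,\ldots,\epsilon_{N-1}\in(0,1]$. There is such a chain with $\Pr(\tau>n)\le\epsilon_n$ for every $n<N$ and*
$$\Delta_N\ge\tfrac17\min\Big\{1,\ \delta+\min_{1\le g\le N}\lceil N/g\rceil\epsilon_{N-g}\Big\}.$$

When $g$ divides $t$, the lower bound in (a) is at least $B-B^2/2$, where $B=\delta+k\epsilon$. In this case, neither coefficient in Theorem 1(a) can be reduced.

Part (b) matches Theorem 1(b), including the logarithm. For instance, with $g=1$, $t=N$, and $\delta=N\gamma=1/\sqrt{\log N}$, the error stays bounded away from zero, although both $\Pr(\sigma>N)$ and $N\Pr(\tau=N)$ tend to zero.

Part (c) shows that, given upper bounds on the whole tail of $\tau$ before time $N$, Theorem 1(a) with the best $g$ is optimal up to a constant. In particular, the factor of order $N/T$ in (2) is needed.

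### 4.1 A chain that detects reuse

The examples occasionally remember a random number for $N$ steps, and raise an alarm if they see it again.

Fix $g$ and $L=2^d$ with $d\ge0$ and $Lg\le N$, and put $m=N-g$. Let $u_n=(a_n,b_n,c_n)$ have three independent parts. The *label* $a_n$ is uniform on $\{1,\ldots,K\}$. The bit $b_n$ is fair. The *marker* $c_n$ is 1 with probability $\lambda\in(0,1)$, and 0 otherwise. Below, $o(1)$ refers to $K\to\infty$ with all else fixed.

Take the complete binary tree with leaves $0,\ldots,L-1$ in order. Number its internal nodes $1,\ldots,L-1$, so that node $j$ is where the paths to leaves $j-1$ and $j$ separate. Given a sequence of random numbers and a time $r$, declare that

- the left edge below node $j$ is open if $b_{r+(j-1)g}=0$;
- the right edge below node $j$ is open if $b_{r+(j-1)g+N}=1$.

Call the pair $(r,s)$ *selected* if $c_{r+m}=1$ and all edges from the root to leaf $s$ are open.

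Whether $(r,s)$ is selected depends only on $u_i,\ldots,u_{i+m}$, where $i=r+sg$. Indeed, the marker lies in this range because $sg\le m$. A left edge on the path has $s<j<L$, so its bit has a time between $i$ and $r+m$. A right edge has $1\le j\le s$, so its bit has a time between $r+N$ and $i+m$.

**The state at time $n$ consists of:**

1) The last $m$ random numbers, $u_{n-m},\ldots,u_{n-1}$.
2) A *record* $(n-r,\,s,\,a_{r+sg})$ for each selected pair with $r+sg+m<n\le r+Lg+m$.
3) An *alarm* counter in $\{0,\ldots,3N\}$. In the step from $n$ to $n+1$, it is set to $3N$ if $a_n$ equals the label in a record held at time $n$. Otherwise it decreases by one, unless it is already zero.

This defines a transition function $\phi$. The records to be added in the step from $n$ to $n+1$ have $r+sg=n-m$, so they are determined by part (1) and $u_n$. Existing records are aged or deleted according to their first entry.

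Parts (1) and (2) are determined by the last $2N$ random numbers, and the whole state by the last $5N$. Let $\pi$ be the distribution of the state when these are independent, and take its support as the state space. From any state, the distribution after $5N$ steps is $\pi$. The chain is therefore finite, irreducible, and aperiodic.

A state holds at most $N^2$ records, so a fresh label sets the alarm with probability at most $N^2/K$. The counter is therefore positive with probability $o(1)$ under $\pi$.

Let $p_0$ choose a fixed state with counter $3N$ with probability $\delta'$, and otherwise draw from $\pi$. Then
$$\Pr(\sigma>N)\le\delta'+\Pr(\tau>N). \tag{10}$$

### 4.2 Behaviour with fresh random numbers

For a given $r$, the edges of the tree use distinct bits, so they are open independently with probability $1/2$. This is a critical branching process. The probability $q_d$ of an open path from the root to a leaf satisfies $q_0=1$ and $q_{d+1}=q_d-q_d^2/4$. Hence $1/q_{d+1}\ge1/q_d+1/4$, and
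$$q_d\le4/(d+4).$$
A given $r$ belongs to some selected pair with probability $\lambda q_d$.

Two coupled equilibrium chains can be built from independent random numbers at negative times and common random numbers from time 0 onwards. Except with probability $o(1)$, both counters are zero throughout $[0,N]$. Assume this is so.

At a time $n$ with $m\le n\le N$, the chains can then differ only in *old* records, meaning those with $r+sg<0$. An old record present at time $n$ has $n-m-Lg\le r<0$. A union bound over $r$ and the two chains gives
$$\Pr(\tau>n)\le2(Lg+m-n)\lambda q_d+o(1)\qquad(m\le n\le N). \tag{11}$$

All old records have been created by time $m$. Chains that differ at time $m$ can therefore agree at time $N$ only if an old record is deleted in between. This requires $m\le r+Lg+m<N$, which allows just $g$ values of $r$. Hence
$$\Pr(N-g<\tau\le N)\le2g\lambda q_d+o(1). \tag{12}$$

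If $L=1$ and $g\le m$, an old record at time $m$ requires a marker at one of the times $m-g,\ldots,m-1$. These markers are common to the two chains, so in this case
$$\Pr(\tau>N-g)\le1-(1-\lambda)^g+o(1). \tag{13}$$

### 4.3 Behaviour with reused random numbers

In the circular simulation, $b_{n+N}=b_n$ for $n\ge0$. So for $r\ge0$, exactly one edge below each node is open, and an open path to a leaf *always* exists. This contrast with $q_d$ is the source of the logarithm.

Suppose $c_{r+m}=1$ for some $r$ with $0\le r<t-(L-1)g$. Then some $(r,s)$ is selected, and $i=r+sg<t$. Its record is present at time $i+N$, because $i+m<i+N\le r+Lg+m$. Since $a_{i+N}=a_i$, the alarm is set, and the counter is still positive at time $N+t$, which is the time of $y_t$.

The markers for these values of $r$ are at distinct times modulo $N$, so they are independent. The counter in $y_t$ is also positive if the counter in $x_0$ was $3N$. Comparing with $\pi$, we find that for $t\ge(L-1)g$,
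$$\Delta_t\ge1-(1-\delta')(1-\lambda)^{t-(L-1)g}-o(1). \tag{14}$$

### 4.4 Proof of the lower bounds

For part (a), take $L=1$, $\delta'<\delta$, and $\lambda$ such that $1-(1-\lambda)^g<\epsilon$. By (11), $\Pr(\tau>N)=o(1)$. The required conditions thus hold for large $K$, by (10) and (13). In (14), let $K\to\infty$, and then let $\delta'\to\delta$ and $(1-\lambda)^g\to1-\epsilon$.

For part (b), write $\Psi=\delta+k\gamma\log_2(2+\delta/\gamma)$. Let $L=2^d$ be the largest power of two not exceeding $\max\{1,\min(\delta/\gamma,\ t/(2g))\}$, and set
$$\delta'=\delta/2,\qquad\lambda=\min\Big\{\frac12,\ \frac{\gamma(d+4)}{32g}\Big\}.$$
Then $2g\lambda q_d\le\gamma/4$ and $(L-1)\gamma\le\delta$. By (10), (11), and (12), the required conditions hold for large $K$. Since $t-(L-1)g\ge t/2$, inequality (14) gives
$$\Delta_t\ge1-\exp(-\delta/2-\lambda t/2)-o(1).$$

Because $k\le2t/g$, the choice of $L$ ensures that $\delta/\gamma<2L$ or $k<8L$. In the first case, $\log_2(2+\delta/\gamma)\le d+2$. In the second, we apply (3) with $\log_2(2k)\le d+4$. Either way,
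$$\Psi\le2\delta+k\gamma(d+4).$$
Also, $\lambda t/2\ge\min\{1/4,\ k\gamma(d+4)/128\}$. It follows that $\delta/2+\lambda t/2\ge\min(1,\Psi)/128$. Using $1-e^{-x}\ge x-x^2/2$ at $x=\min(1,\Psi)/128$, and taking $K$ large, proves (b).

For part (c), let $\theta=\min_{n<N}\epsilon_n/(N-n)$. Use the construction with $g=N$, $L=1$, $\lambda=\theta/3$, and $\delta'=\delta/2$. Now $m=0$, so (11) gives $\Pr(\tau>n)\le2\epsilon_n/3+o(1)$ for all $n<N$, and $\Pr(\tau>N)=o(1)$. The conditions again hold for large $K$.

The quantity $B=\delta+\min_j\lceil N/j\rceil\epsilon_{N-j}$ is at most $\delta+2N\theta$. So (14) gives $\Delta_N\ge1-e^{-B/6}-o(1)$, which exceeds $\min(1,B)/7$ for large $K$. ∎

## 5 The joint distribution of the wrapped-around chain

A chain may mix well before its coupled copies coalesce. On a countable state space, such a chain needs no assumption about $\tau$ or $\sigma$. It is enough that the circle usually closes, which can be observed.

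Suppose the state space is countable, $\pi$ is positive everywhere, and $N=2n$. Let $P$ be the transition matrix, and put
$$\beta=\sum_x\pi(x)\,\|P^n(x,\cdot)-\pi\|,\qquad\beta_0=\sum_x(p_0P^n)(x)\,\|P^n(x,\cdot)-\pi\| .$$

Define a distribution $R$ on closed paths as follows. Draw $z_0=z_N$ and $z_n$ independently from $\pi$. Then fill in the two halves independently, each from the conditional distribution of the Markov chain given its endpoints. (Use any fixed rule if the endpoints cannot be joined.) Under $R$, each half is within $\beta$ of an equilibrium path, since this is true of its pair of endpoints. None of $\beta$, $\beta_0$, and $R$ depends on how the transitions are coupled.

**Theorem 3.** *The joint distribution of $(y_0,\ldots,y_N)$ is within $\Pr(y_N\ne y_0)+\beta_0+3\beta$ of $R$ in total variation. In particular, $\Delta_t\le\Pr(y_N\ne y_0)+\beta_0+4\beta$ for every $t$.*

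*Proof.* Given $x_0,u_0,\ldots,u_{n-1}$, the state $y_0$ has distribution $P^n(x_n,\cdot)$. It can therefore be replaced by an independent draw from $\pi$ at a cost of $\beta_0$ in total variation. It follows that $(y_0,y_n)$ is within $\beta_0+\beta$ of $\pi\times\pi$.

Let $Q$ be the distribution of $(y_0,\ldots,y_N)$, and put $r(x,x')=P^n(x,x')/\pi(x')$. A closed path $z$ can be produced only if $\phi(z_t,u_t)=z_{t+1}$ for all $t<N$, and these events are independent. So
$$Q(z)\le\prod_{t<N}P(z_t,z_{t+1})=r(z_0,z_n)\,r(z_n,z_0)\,R(z).$$
Hence $(Q(z)-R(z))_+\le Q(z)\,h(z_0,z_n)$, where
$$h(x,x')=1-\frac1{\max\{1,\ r(x,x')r(x',x)\}}\ \le\ (r(x,x')-1)_++(r(x',x)-1)_+ .$$
Each term on the right has mean $\beta$ under $\pi\times\pi$. Since $0\le h\le1$, we obtain $E[h(y_0,y_n)]\le\beta_0+3\beta$. Finally, $\|Q-R\|=\sum_z(Q(z)-R(z))_+$, and the paths that are not closed contribute $\Pr(y_N\ne y_0)$ to this sum. ∎

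## 6 Discussion

Circular coupling does not need a run twice as long as the coalescence time. If coalescence is very likely within $m$ steps, a run of $m+g$ steps suffices, at the price of a factor $\lceil1+m/g\rceil$ on the failure probability. Theorems 1 and 2 show that this price is real in the worst case. They also show what it is paid for. Given that the initial chain usually coalesces within the run, a large error requires coalescence times that fall just at its end, so that a random number is forgotten at about the time it is reused.

The constants in Theorem 1(b) have not been optimized, and Theorem 1(a) will usually give better numerical bounds. When $g\le N/2$ does not divide $t$, the best coefficient of $\epsilon$ is located only between $t/g$ and $\lceil t/g\rceil$. As with Neal's theorem, the conditions on $\tau$ and $\sigma$ involve equilibrium chains, and so cannot be verified with certainty by simulation.

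The chains of Section 4 are designed to detect reuse, and do not resemble practical samplers. They show what can be deduced from pairwise coalescence probabilities alone. Theorem 3 shows that knowledge of mixing allows more to be said. Whether reversibility alone would permit better bounds remains to be determined.
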